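\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\fS}{\mathcal S}
\newcommand{\fA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\na}{|\fA|}
\newcommand{\bop}{\mathcal T}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\mathrm{TV}}

\title{Linear-Memory Temporal Difference Methods\\ for Exploration and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Difference (TD) methods with $K$ linear features store a few vectors of length $K$. Gradient and emphatic TD methods were designed to retain this cost in off-policy learning. For control, however, existing guarantees at this cost presuppose a behavior policy that already explores, and they often say nothing about the quality of the learned policy. Algorithms that provably explore store $K\times K$ matrices, lists of policies, or past data. We show that none of this storage is necessary. We give an off-policy control algorithm that keeps $O(K)$ numbers, has the per-step cost of Expected SARSA, and discards each transition after using it once. In every linear Markov decision process, it finds an $\epsilon$-optimal policy within $\mathrm{poly}(K,\na,\frac1{1-\gamma})\cdot\tilde O(\epsilon^{-2})$ episodes, with no assumption of coverage, ergodicity, or feature conditioning. For arbitrary features, its eventual loss is at most proportional to a closure error, up to logarithmic factors. The proof compresses all exploratory policies found so far into one softmax policy and measures uncertainty with one random vector.
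\end{abstract}

\section{Introduction}

An off-policy Reinforcement Learning (RL) algorithm learns about one policy from data generated by another. When it also bootstraps and uses function approximation, it may diverge \citep{baird1995,sutton2018}. With $K$ linear features, least-squares methods \citep{bradtke1996} avoid the unstable iteration, but they maintain a $K\times K$ matrix. Gradient TD methods \citep{sutton2008} and emphatic TD methods \citep{sutton2016} were developed to obtain stability at a cost \emph{linear} in $K$.

\citet{zhang2022} brought emphatic methods to control. Their Truncated Emphatic Expected SARSA has linear cost, lets the behavior policy change with the weights, and comes with a finite sample analysis. Two problems separate results of this kind from an assurance that a linear-cost agent will learn a good policy.
\begin{enumerate}
\item The analysis bounds the distance to a fixed point, provided the policies depend weakly enough on the weights. It does not bound the return. Its constants also depend on how well the behavior policy covers the features, and the algorithm does nothing to secure this coverage.
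\item Polynomial sample complexity without coverage assumptions is known when the features are closed under the transition operator \citep{jin2020,agarwal2020,zanette2022}. To our knowledge, every algorithm with such a guarantee uses memory at least quadratic in $K$. In the tabular case, memory proportional to the size of the value table is enough \citep{strehl2006,jin2018}. It has not been known whether this remains true with features.
\end{enumerate}

We give a linear-cost algorithm that resolves both problems for approximately closed features. Our contributions are as follows. First, we show that a single vector, trained on pure noise, measures the uncertainty of value estimates well enough to direct exploration (Sections~\ref{sec prediction} and~\ref{sec avi}). Second, we show how to learn, in linear memory and without rewards, a single softmax behavior policy whose data suffice for every target policy (Theorem~\ref{thm explore}). Third, we obtain a control algorithm that stores $O(K)$ numbers and performs $O(K\na)$ operations per step. In linear Markov Decision Processes (MDPs), its sample complexity is polynomial, is independent of the number of states, and has the optimal dependence $\tilde O(\epsilon^{-2})$ on the accuracy (Theorem~\ref{thm main}). The exponents of $K$ and of the horizon are much larger than those of least-squares algorithms, and we have not tried to optimize them.

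\section{Background}

We write $\norm\cdot$ for the Euclidean norm, $\norm w_V^2\doteq w^\top Vw$ for positive semidefinite $V$, and $\clip$ for projection onto $[0,1]$. Functions on finite sets are identified with vectors. For distributions $d,d'$, we put $\TV(d,d')\doteq\max_{0\le f\le1}|\ip{d-d'}f|$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde O$ hides logarithmic factors.

An MDP has finite state and action spaces $\fS$ and $\fA$, a reward function $r$, a transition kernel $p$, an initial distribution $p_0$, and a discount factor $\gamma\in[0,1)$. Let $H\doteq1/(1-\gamma)$ and $(Pf)(s,a)\doteq\sum_{s'}p(s'|s,a)f(s')$. For a stationary policy $\pi$, let $P_\pi f$ and $r_\pi$ be the averages of $Pf$ and $r$ over $a\sim\pi(\cdot|s)$. The features are $x(s,a)\in\R^K$, and $X$ is the matrix with rows $x(s,a)^\top$. The following normalization is in force throughout.

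\begin{assumption}\label{assu}
For all $(s,a)$, we have $\norm{x(s,a)}\le1$ and $r(s,a)\in[0,1]$.
\end{assumption}

The agent can read the features of its current state, and it can restart from $p_0$. As is customary for TD methods, memory is the number of stored real numbers. Time is the number of arithmetic operations, comparisons, exponentials, and random draws.

\subsection{Prediction}

The discounted occupancy of $\pi$ is
\[
d_\pi(s,a)\doteq(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(S_t=s,A_t=a\mid p_0,\pi).
\]
When $d_\pi$ is paired with a function of the state, or appears in $\TV$, we mean its state marginal. Every occupancy, and hence every mixture $d$ of occupancies, satisfies
\begin{equation}\label{eq flow}
\ip df=(1-\gamma)\ip{p_0}f+\gamma\,\E_{(S,A)\sim d}[(Pf)(S,A)]\qquad\text{for all }f:\fS\to\R.
\end{equation}
Up to normalization, the weighting of emphatic TD is such an occupancy, with an initial distribution determined by the behavior policy and the interest. The followon trace produces this weighting through products of importance sampling ratios. We will produce our weighting by acting, so no ratios appear.

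An \emph{episode of $\pi$} starts from $p_0$. At each state, with probability $\gamma$, the agent follows $\pi$ and continues. Otherwise the current state $S$ is final, and the agent takes one last action $A$ and observes $R=r(S,A)$ and $S'$. An episode has $H$ steps on average, and $S\sim d_\pi$. The last action is drawn from $\pi$ unless we specify that it is uniform.

\subsection{Control}

We measure a policy by its normalized return $J(\pi)\doteq\E_{d_\pi}[r(S,A)]\in[0,1]$ and put $J_*\doteq\max_\pi J(\pi)$. A vector in $\R^K$ defines a softmax policy or a greedy policy:
\[
\mu_\theta(a|s)\propto\exp(x(s,a)^\top\theta),\qquad \pi_w(s)\in\arg\max_a x(s,a)^\top w,
\]
with ties broken in a fixed order.

Representing the optimal action values does not suffice for polynomial sample complexity, even with unlimited memory \citep{weisz2022}. We therefore measure the features by how nearly they are closed under $P$. For a given $B\ge1$, the \emph{closure error} is
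\begin{equation}\label{eq zeta}
\zeta\doteq\sup_{g\in\mathcal G}\ \min_{\norm w\le B}\norm{Xw-g}_\infty,\qquad
\mathcal G\doteq\{r\}\cup\{Pf\mid f:\fS\to[0,1]\}.
\end{equation}
It is defined for every MDP and every feature matrix. The linear MDPs of \citet{jin2020}, which include tabular MDPs, have $\zeta=0$ with $B=\sqrt K$. Our algorithm is given $B$ but not $\zeta$.

Finally, for $f:\fS\to[0,\infty)$, let
\[
\norm f_\star\doteq\max_\pi\ip{d_\pi}f .
\]
This quantity is small when no policy spends much time where $f$ is large. The maximum is attained by a deterministic policy.

\section{Open Problems in Control at Linear Cost}

The finite sample bound of \citet{zhang2022} involves a power of the largest importance sampling ratio and the inverse of an eigenvalue that depends on the visitation of the behavior policy. Variance reduction addresses only the former. The latter can be exponentially large even for tabular features. In a chain where one of two actions advances and the other returns to the start, a policy with no preference reaches depth $h$ in a given attempt with probability $2^{-h}$. A polynomial guarantee therefore requires the agent to search for a good behavior policy.

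Known ways of conducting this search meet two separate memory costs. The first is the measurement of uncertainty. The standard bonus is $\norm{x(s,a)}_{V^{-1}}$ for a feature covariance matrix $V$, which has $K^2$ entries. A random vector $z$ with covariance about $V^{-1}$ gives a cheap substitute $|x(s,a)^\top z|$. This substitute vanishes on a hyperplane, however, and a policy computed from $z$ might visit exactly the uncertain states that $z$ misses.

The second cost is remembering how to return. Whenever its bootstrapped target changes, an agent needs data from all the regions it has discovered. It can keep the old data, or it can keep the policies that generated them. There may be $K$ such policies, each with at least $K$ parameters. Recomputing a policy on demand does not help directly, because this requires data from all of its predecessors. Removing the covariance matrix alone would thus still leave quadratic memory.

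\section{Prediction: Estimates and Uncertainty from Least Mean Squares}\label{sec prediction}

Our subroutines run at an integer \emph{level} $m\ge1$, which determines
\begin{equation}\label{eq params}
\begin{gathered}
n\doteq2^m,\qquad N\doteq\lceil Hm\rceil,\qquad M\doteq160(K+1)m,\\
\beta\doteq2(B+\sqrt K),\qquad\Gamma\doteq2\beta HN^{3/2},\qquad L\doteq2^{11}(K+1)\Gamma .
\end{gathered}
\end{equation}
We call the level \emph{admissible} if $\zeta\le n^{-1/2}$. When $\zeta=0$, all levels are admissible.

All value estimates are computed by Algorithm~\ref{alg fit}, the least mean squares rule with unit learning rate and averaging. The average is accumulated incrementally.

\begin{algorithm}[h]
\caption{\textsc{Fit}$(\mu,w_0,\text{label rule})$}\label{alg fit}
\For{$t=0,\dots,n-1$}{
Run an episode of $\mu$ with a uniform last action, ending in $(S,A,R,S')$\;
Put $x_t\gets x(S,A)$ and compute the label $y_t$\;
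$w_{t+1}\gets w_t+(y_t-x_t^\top w_t)x_t$\;}
\Return $\bar w\doteq\frac1n\sum_{t=0}^{n-1}w_t$
\end{algorithm}

For a behavior policy $\mu$, define
\[
\Sigma_\mu\doteq\E_{S\sim d_\mu}\Big[\frac1\na\sum_a x(S,a)x(S,a)^\top\Big],\qquad
V_\mu\doteq I+n\Sigma_\mu,\qquad
\sigma_\mu(s)\doteq\max_a\norm{x(s,a)}_{V_\mu^{-1}} .
\]
We call $\sigma_\mu(s)\in[0,1]$ the \emph{uncertainty} of $s$. These objects appear only in the analysis, and $\Sigma_\mu$ may be singular. The first lemma is a variant of a result of \citet{bach2013}.

\begin{lemma}\label{lem lms}
Suppose $y_t=x_t^\top w+\kappa_t+\nu_t$, where the triples $(x_t,\kappa_t,\nu_t)$ are i.i.d.\ and independent of $w_0$, $|\kappa_t|\le\kappa$, $\E[\nu_t|x_t]=0$, and $\E[\nu_t^2|x_t]\le1$. Then
\[
\big(\E\norm{\bar w-w}_{V_\mu}^2\big)^{1/2}\le\sqrt{2\big(\E\norm{w_0-w}^2+n\kappa^2\big)}+\sqrt{3K}.
\]
\end{lemma}

Section~\ref{pf lms} gives the proof. To measure uncertainty, we run the same routine on noise. Let \textsc{Probe}$(\mu)$ denote the output of \textsc{Fit} with $w_0\sim\mathcal N(0,I)$ and independent labels $y_t\sim\mathcal N(0,1)$.

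\begin{lemma}\label{lem probe}
The vector $z=\textsc{Probe}(\mu)$ satisfies
\begin{align}
\E\,\E_{S\sim d_\mu}\Big[\max_a|x(S,a)^\top z|\Big]&\le\sqrt{10K\na/n},\label{eq probe upper}\\
\Pr\Big(\max_a|x(s,a)^\top z|\le c\Big)&\le c/\sigma_\mu(s)\qquad\text{whenever }c>0,\ \sigma_\mu(s)>0.\label{eq probe lower}
\end{align}
\end{lemma}

The proof appears in Section~\ref{pf probe}. The probe is thus small on the states that $\mu$ visits, and it is unlikely to be small at any given uncertain state.

\section{Control: Approximate Value Iteration with Stopping}\label{sec avi}

One planning routine serves both to explore and to maximize return. It takes a stopping function $u:\fS\to[0,1]$ and a switch $c\in\{0,1\}$. In the associated problem, the process stops at $s$ with probability $u(s)$ and receives $1$. Otherwise it acts and receives $(1-\gamma)c\,r(s,a)$. Stopping is used only in the targets and does not affect how episodes are sampled. For $q:\fS\times\fA\to[0,1]$, define
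\[
v_q(s)\doteq u(s)+(1-u(s))\max_aq(s,a),\qquad\bop q\doteq(1-\gamma)c\,r+\gamma Pv_q .
\]
The operator $\bop$ preserves the range $[0,1]$ and is a $\gamma$-contraction in $\norm\cdot_\infty$. Let $q_*$ be its fixed point and $v_*\doteq v_{q_*}$. The value of a policy solves
\[
v^\pi=u+(1-u)\big((1-\gamma)c\,r_\pi+\gamma P_\pi v^\pi\big)
\]
and satisfies $0\le v^\pi\le v_*$. Put $W(\pi)\doteq\ip{p_0}{v^\pi}$ and $W_*\doteq\ip{p_0}{v_*}=\max_\pi W(\pi)$.

If $u=0$ and $c=1$, then $W=J$. If $c=0$, then $0\le\gamma P_\pi v^\pi\le\gamma$ gives $(1-\gamma)u\le v^\pi-\gamma P_\pi v^\pi\le u$, and hence
\begin{equation}\label{eq sandwich}
\ip{d_\pi}u\le W(\pi)\le H\ip{d_\pi}u .
\end{equation}
Algorithm~\ref{alg plan} is $Q$-learning for this problem, with a frozen and clipped target.

\begin{algorithm}[h]
\caption{\textsc{Plan}$(\mu,u,c)$}\label{alg plan}
$w^0\gets0$\;
\For{$k=0,\dots,N-1$}{
$w^{k+1}\gets\textsc{Fit}(\mu,0,y)$ with the label rule\;
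\quad$y=(1-\gamma)cR+\gamma\big[u(S')+(1-u(S'))\clip(\max_ax(S',a)^\top w^k)\big]$\;}
\Return the greedy policy $\pi_{w^N}$
\end{algorithm}

\begin{lemma}\label{lem plan}
At an admissible level, for any fixed $\mu,u,c$, the policy $\pi=\textsc{Plan}(\mu,u,c)$ satisfies
\[
\E[W_*-W(\pi)]\le\Gamma\big(\norm{(1-u)\sigma_\mu}_\star+2n^{-1/2}\big).
\]
\end{lemma}

We prove this in Section~\ref{pf plan}. Because of the factor $1-u$, uncertainty is harmless at states where the process stops. The agent can therefore plan a route to uncertain states before it knows anything about what lies beyond them.

\section{Control: Learning a Single Behavior Policy}\label{sec behavior}

We next remove the need to store old policies. The following lemma shows that matching $K$ moments is enough to reproduce the entire state distribution of a mixture.

\begin{lemma}\label{lem match}
Let $d$ be a mixture of occupancies, let $\mu$ be a policy, and put
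\[
\eta\doteq\norm{\E_{S\sim d,\,A\sim\mu(\cdot|S)}[x(S,A)]-\E_{(S,A)\sim d}[x(S,A)]}.
\]
Then $\TV(d,d_\mu)\le H(B\eta+2\zeta)$.
\end{lemma}

See Section~\ref{pf match} for the proof. For $\mu=\mu_\theta$, the number $\eta$ is the norm of the gradient of the convex function
\[
\ell(\theta)\doteq\E_{(S,A)\sim d}[-\ln\mu_\theta(A|S)].
\]
Maximum likelihood therefore preserves the state distribution, \emph{even when no softmax policy predicts the actions of the mixture well}. Algorithm~\ref{alg clone} makes the gradient small by the recursive regularization of \citet{allenzhu2018}. It does not require $\ell$ to have a minimizer.

\begin{algorithm}[h]
\caption{\textsc{Clone}$(d)$}\label{alg clone}
$\psi\gets0$\;
\For{$k=0,\dots,m$}{
$\alpha_k\gets2^k/n$;\quad$\theta\gets\psi$\;
\For{$t=1,\dots,n$}{
Draw $(S,A)\sim d$ from a fresh episode\;
$g\gets\sum_a\mu_\theta(a|S)x(S,a)-x(S,A)$\;
$\theta\gets\theta-\frac1t(\theta-\psi+g/\alpha_k)$\;}
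$\psi\gets(\psi+\theta)/2$\;}
\Return the softmax policy $\mu_\theta$
\end{algorithm}

\begin{lemma}\label{lem clone}
At an admissible level, for any mixture $d$ of occupancies, the policy $\mu=\textsc{Clone}(d)$ satisfies $\E[\TV(d,d_\mu)]\le12HBm\sqrt{\na/n}$.
\end{lemma}

The proof is in Section~\ref{pf clone}. Algorithm~\ref{alg explore} now alternates three operations. It probes the behavior policy, plans a route to the states flagged by the probe, and merges the route into the behavior policy. Each mixture has only two components, and we sample from it by choosing a component at the start of an episode.

\begin{algorithm}[h]
\caption{\textsc{Explore}}\label{alg explore}
Let $\mu^1$ be the uniform policy and draw $j_*$ uniformly from $\{1,\dots,M\}$\;
\For{$j=1,\dots,j_*-1$}{
$z^j\gets\textsc{Probe}(\mu^j)$, and define $u^j(s)\doteq\min\{1,L\max_a|x(s,a)^\top z^j|\}$\;
$\pi^j\gets\textsc{Plan}(\mu^j,u^j,0)$\;
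$\mu^{j+1}\gets\textsc{Clone}\big(\frac j{j+1}d_{\mu^j}+\frac1{j+1}d_{\pi^j}\big)$\;
Discard $\mu^j$, $z^j$, and $\pi^j$\;}
\Return $\mu^{j_*}$
\end{algorithm}

Its analysis uses two consequences of the fact that occupancies are approximately determined by $K$ numbers. The first turns a bound in expectation at each state into a bound for all policies at once. This is why one probe suffices, although the policies depend on it.

\begin{lemma}\label{lem spanner}
For every random function $f:\fS\to[0,1]$,
\[
\E\norm f_\star\le(K+1)\norm{\E f}_\star+(K+2)\zeta .
\]
\end{lemma}

The second says that few policies in a sequence can find anything their predecessors missed.

\begin{lemma}\label{lem redundant}
At an admissible level, let $\pi^0,\dots,\pi^M$ be any policies. For all but at most $M/16$ of the indices $j\in\{1,\dots,M\}$,
\begin{equation}\label{eq redundant}
\ip{d_{\pi^j}}f\le\sum_{i<j}\ip{d_{\pi^i}}f+\frac{M+1+B}{\sqrt n}\qquad\text{for every }f:\fS\to[0,1].
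\end{equation}
\end{lemma}

Both lemmas are proved in Section~\ref{pf rank}. Together with the preceding results, they show that no policy can reach much uncertainty once exploration is over.

\begin{theorem}\label{thm explore}
At an admissible level, with probability at least $3/4$, the output $\mu$ of Algorithm~\ref{alg explore} satisfies
\[
\norm{\sigma_\mu}_\star\le2^{14}HML\sqrt{mK\na/n}.
\]
\end{theorem}

Section~\ref{pf explore} contains the proof. Its main step shows that the planning error is a small \emph{fraction} of the reachable uncertainty. The new policy therefore finds a definite share of that uncertainty, however large or small it is. By Lemma~\ref{lem redundant}, the new policy finds very little in most rounds, so very little remains.

\section{Control: Cloned-Behavior $Q$-Learning}

The complete method, Algorithm~\ref{alg main}, runs at increasing levels and retains the best policy seen so far. To \emph{score} a policy at level $m$, it averages the final rewards of $k_mn$ fresh episodes of that policy, where $k_m\doteq\lceil\log_2(4m^2/\delta)\rceil$.

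\begin{algorithm}[h]
\caption{Cloned-Behavior $Q$-Learning, with inputs $B\ge1$ and $\delta\in(0,1)$}\label{alg main}
$\hat\pi\gets$ the greedy policy of the zero vector\;
\For{$m=1,2,\dots$}{
Set the parameters \eqref{eq params} and score $\hat\pi$\;
\For{$i=1,\dots,k_m$}{
$\mu\gets\textsc{Explore}$;\quad$\pi\gets\textsc{Plan}(\mu,0,1)$\;
Score $\pi$; if its score is higher, it replaces $\hat\pi$\;}}
\end{algorithm}

\begin{theorem}\label{thm main}
Consider any finite MDP and any features satisfying Assumption~\ref{assu}.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg main} stores $O(K)$ numbers and performs $O(K\na)$ operations per environment step, with absolute constants.
\item[(ii)] With probability at least $1-\delta$, the following holds for every $m\ge1$ with $2^{-m/2}\ge\zeta$. At all times after episode $CKHm^2k_m^22^m$,
\begin{equation}\label{eq main}
J_*-J(\hat\pi)\le C(B^2+K)K^{5/2}H^6\na^{1/2}\,m^5\,2^{-m/2}.
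\end{equation}
\item[(iii)] If $\zeta=0$, then almost surely $J(\hat\pi)=J_*$ from some time on.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{pf main}. When $\zeta=0$, part (ii) yields an $\epsilon$-optimal policy after
\[
\tilde O\big((B^2+K)^2K^6H^{13}\na\,\epsilon^{-2}\big)
\]
episodes. When $\zeta>0$, taking the largest admissible level bounds the eventual loss by $\tilde O\big((B^2+K)K^{5/2}H^6\na^{1/2}\zeta\big)$. We make two further observations.
\begin{enumerate}
\item Neither the linear memory nor the exponent of $\epsilon$ can be improved. Consider $K/2$ equally likely states with two actions each, tabular features, $\gamma=0$, and reward $1$ for one randomly chosen action in each state. By Hoeffding's inequality, a fixed policy is $\frac14$-optimal with probability at most $e^{-K/16}$. Holding the answer thus takes $\Omega(K)$ bits. The rate $\epsilon^{-2}$ is already necessary for comparing two actions whose transition probabilities differ by order $\epsilon$.
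\item If the uniform policy induces an ergodic chain with mixing time $\tau$, a single trajectory suffices. Take $p_0$ to be its invariant distribution, and replace the $t$-th restart by $\tau\lceil\log_2(2t^2/\delta)\rceil$ uniform steps. This changes the law of the run by at most $\sum_t\delta/(2t^2)\le\delta$ in total variation, so (ii) holds with probability at least $1-2\delta$.
\end{enumerate}

\section{Related Work}

Finite sample bounds at linear cost are known for SARSA \citep{zou2019}, for truncated and periodically restarted emphatic methods \citep{zhang2022,guan2022}, and for $Q$-learning with a target network and clipping \citep{chen2023}. Algorithm~\ref{alg plan} with $u=0$ is close to the last of these. All of these bounds depend on the coverage of the sampling distribution, which Theorem~\ref{thm explore} lets the agent obtain for itself.

Among algorithms that explore, \citet{jin2020} store covariance matrices and past transitions, and \citet{agarwal2020} store covariance matrices and a growing policy cover. Algorithm~\ref{alg explore} follows the policy cover approach. The closest work in aim is that of \citet{zanette2022}, whose $Q$-learning variant uses memory independent of the number of steps. It still relies on second-order updates and stored policies. Several of these works also bound regret, and all have better polynomial factors than ours. \citet{fan2026} obtains a polynomial-time algorithm under linear Bellman completeness, which is weaker than closure. We know of no linear-memory guarantee in that setting.

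We have borrowed several ideas. Measuring uncertainty with a random vector comes from randomized value functions and random network distillation \citep{osband2016,burda2019}, and \citet{ash2022} approximate elliptical bonuses with ensembles fitted to noise. Stopping with maximal value at uncertain states goes back to \citet{brafman2002} and is used for discounted linear MDPs by \citet{moulin2025a}. Lemma~\ref{lem match} is a moment matching argument of the kind used in imitation learning \citep{abbeel2004}, and matching on the expert's states is especially close to \citet{moulin2025b}. Lemma~\ref{lem spanner} uses barycentric spanners \citep{awerbuch2008}. Lemma~\ref{lem redundant} uses the elliptical potential argument \citep{abbasi2011}, applied to mean features as in \citet{du2021}. What is new is the use of moment matching to compress a policy cover, the analysis of a single probe by relative error, and the resulting linear-memory guarantee.

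\section{Conclusion}

We have shown that, when the features are closed under the transition operator, an agent with the memory and per-step cost of SARSA can explore and learn a near-optimal policy from polynomially many samples. The guarantee degrades in proportion to the closure error, up to logarithmic factors. Our bounds establish feasibility and are too large to guide practice, and we have run no experiments. They concern Algorithm~\ref{alg main} and do not bound the performance of arbitrary fixed points of emphatic approximate value iteration. It remains open whether linear memory permits $\sqrt T$ regret, whether it permits the minimax dependence on $K$ and $H$, and whether it suffices under Bellman completeness alone.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem lms}}\label{pf lms}
\begin{proof}
We drop the subscript $\mu$. Write $w_t-w=D_t+E_t$, where $D_0=w_0-w$, $E_0=0$, and
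\[
D_{t+1}=(I-x_tx_t^\top)D_t+\kappa_tx_t,\qquad E_{t+1}=(I-x_tx_t^\top)E_t+\nu_tx_t .
\]
Bars denote averages over $t=0,\dots,n-1$. With $a_t\doteq x_t^\top D_t$, the bound $\norm{x_t}\le1$ gives
\[
\norm{D_{t+1}}^2\le\norm{D_t}^2-2a_t(a_t-\kappa_t)+(a_t-\kappa_t)^2=\norm{D_t}^2-a_t^2+\kappa_t^2 .
\]
Let $Q\doteq\E\norm{D_0}^2+n\kappa^2$. Since $x_t$ is independent of $D_t$, summing gives $\E\norm{D_t}^2\le Q$ for $t\le n$, and also $\sum_{t<n}\E\norm{D_t}_\Sigma^2\le Q$. By convexity, $\E\norm{\bar D}_V^2\le2Q$.

Next, $\E[E_tE_t^\top]\preceq I$ by induction. Indeed, the cross terms vanish because $\E[\nu_t|x_t]=0$, and $(I-x_tx_t^\top)^2\preceq I-x_tx_t^\top$, so
\[
\E[E_{t+1}E_{t+1}^\top]\preceq\E[(I-x_tx_t^\top)^2]+\Sigma\preceq I .
\]
Hence $\E\norm{\bar E}^2\le K$. For $j\ge t$, the conditional mean of $E_j$ given the first $t$ samples is $(I-\Sigma)^{j-t}E_t$. As $0\preceq\Sigma\preceq I$,
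\[
n^2\E\norm{\bar E}_\Sigma^2\le2\sum_{t<n}\sum_{j=t}^{n-1}\E\big[E_t^\top\Sigma(I-\Sigma)^{j-t}E_t\big]
=2\sum_{t<n}\E\big[E_t^\top(I-(I-\Sigma)^{n-t})E_t\big]\le2nK .
\]
Thus $\E\norm{\bar E}_V^2\le3K$, and Minkowski's inequality gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem probe}}\label{pf probe}
\begin{proof}
Lemma~\ref{lem lms} with $w=0$ and $\kappa=0$ gives $n\E\norm z_\Sigma^2\le(\sqrt{2K}+\sqrt{3K})^2\le10K$. Moreover, $\E_{S\sim d_\mu}[\max_a(x(S,a)^\top z)^2]\le\na\norm z_\Sigma^2$. Jensen's inequality now yields \eqref{eq probe upper}.

Given $x_0,\dots,x_{n-1}$, the output of \textsc{Fit} is a linear function $Gw_0+\sum_tg_ty_t$ of the initial vector and the labels. If $w_0=h$ and $y_t=x_t^\top h$ for all $t$, every iterate equals $h$. Therefore
\[
h=Gh+\sum_tg_t\,x_t^\top h\qquad\text{for every }h\in\R^K .
\]
Let $x=x(s,a)$ attain $\sigma\doteq\sigma_\mu(s)>0$. Given the sampled features, $x^\top z$ is a centered Gaussian with variance $\varsigma^2\doteq\norm{G^\top x}^2+\sum_t(x^\top g_t)^2$. Take $h=V^{-1}x$. The identity above and the Cauchy--Schwarz inequality give
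\[
\sigma^2=x^\top h\le\varsigma\Big(\norm h^2+\sum_t(x_t^\top h)^2\Big)^{1/2}.
\]
The expression in parentheses has mean $h^\top Vh=\sigma^2$. It follows that $\varsigma>0$ and $\E[1/\varsigma]\le1/\sigma$. Bounding the Gaussian density by its maximum, we obtain
\[
\Pr(|x^\top z|\le c)\le\E\Big[\frac{2c}{\sqrt{2\pi}\,\varsigma}\Big]\le\frac c\sigma,
\]
which implies \eqref{eq probe lower}.
\end{proof}

\subsection{Proof of Lemma \ref{lem plan}}\label{pf plan}
\begin{proof}
Let $q_k\doteq\clip(Xw^k)$. In iteration $k$, the labels lie in $[0,1]$ and have conditional mean $(\bop q_k)(S,A)$. By \eqref{eq zeta} and convexity, there is a vector $\tilde w^k$, determined by $w^k$, with $\norm{\tilde w^k}\le B$ and $\norm{X\tilde w^k-\bop q_k}_\infty\le\zeta$. Since $n\zeta^2\le1\le B^2$, Lemma~\ref{lem lms}, applied conditionally on $w^k$, gives $\E\norm{w^{k+1}-\tilde w^k}_{V_\mu}^2\le\beta^2$. Hence
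\[
\hat\beta\doteq\max_{k<N}\norm{w^{k+1}-\tilde w^k}_{V_\mu}\qquad\text{satisfies}\qquad\E\hat\beta\le\beta\sqrt N .
\]
Clipping cannot increase the distance to $(\bop q_k)(s,a)\in[0,1]$, so
\[
|q_{k+1}-\bop q_k|(s,a)\le\hat\beta\sigma_\mu(s)+\zeta .
\]

Put $\xi\doteq(1-u)\sigma_\mu$ and $e_k(s)\doteq(1-u(s))\max_a|q_k-q_*|(s,a)$. Then $|v_{q_k}-v_*|\le e_k$, and so
\[
e_{k+1}(s)\le\gamma\max_a(Pe_k)(s,a)+\hat\beta\xi(s)+\zeta .
\]
Let $\Xi$ be the optimal value function for the reward $\xi$, so that $\Xi(s)=\xi(s)+\gamma\max_a(P\Xi)(s,a)$. It satisfies $0\le\Xi\le H$ and $\ip{p_0}\Xi=H\norm\xi_\star$. Starting from $e_0\le1$, induction gives
\begin{equation}\label{eq ek}
e_k\le\hat\beta\,\Xi+H\zeta+\gamma^k .
\end{equation}

The returned policy $\pi$ is greedy for $q_N$, because clipping is monotone. Using $v_*\ge v^\pi$,
\begin{align*}
(v_*-v^\pi)(s)&=(1-u(s))\Big[\max_aq_*(s,a)-q_*(s,\pi(s))+\gamma\big(P_\pi(v_*-v^\pi)\big)(s)\Big]\\
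&\le2e_N(s)+\gamma\big(P_\pi(v_*-v^\pi)\big)(s).
\end{align*}
Thus $W_*-W(\pi)\le2\sum_{t\ge0}\gamma^t\ip{p_0}{P_\pi^te_N}$. Since $\gamma P_\pi\Xi\le\Xi$, we have
\[
\gamma^t\ip{p_0}{P_\pi^t\Xi}\le\min\{H\norm\xi_\star,\ \gamma^tH\}.
\]
Apply the first bound for $t<N$ and the second for $t\ge N$. Together with \eqref{eq ek}, this gives
\[
W_*-W(\pi)\le2\hat\beta\big(NH\norm\xi_\star+H^2\gamma^N\big)+2H(H\zeta+\gamma^N).
\]
Finally, $\gamma^N\le e^{-m}\le n^{-1/2}$, $\zeta\le n^{-1/2}$, and $H\le N$. The expectation of the right side is therefore at most $\Gamma\norm\xi_\star+(\Gamma+4H^2)n^{-1/2}$, and $4H^2\le\Gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem match}}\label{pf match}
\begin{proof}
Fix $f:\fS\to[0,1]$ and let $v\doteq(1-\gamma)\sum_{t\ge0}\gamma^tP_\mu^tf$. Then $0\le v\le1$, $v=(1-\gamma)f+\gamma P_\mu v$, and $\ip{p_0}v=\ip{d_\mu}f$. We evaluate $\ip dv$ first by \eqref{eq flow} and then by the equation for $v$:
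\[
(1-\gamma)\ip{d_\mu}f+\gamma\,\E_{(S,A)\sim d}[Pv]=\ip dv=(1-\gamma)\ip df+\gamma\,\E_{S\sim d,\,A\sim\mu}[Pv].
\]
As $Pv\in\mathcal G$, its two expectations differ by at most $B\eta+2\zeta$. Hence $|\ip{d-d_\mu}f|\le H(B\eta+2\zeta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem clone}}\label{pf clone}
\begin{proof}
The Hessian of $\ell$ is an average of feature covariances, so $0\preceq\nabla^2\ell\preceq I$. Also, $\ell\ge0$ and $\ell(0)=\ln\na$. Each $g$ in Algorithm~\ref{alg clone} is an unbiased gradient of $\ell$ with $\norm g\le2$.

Let $\psi_k$ be the value of $\psi$ during the inner loop of stage $k$, and let $\theta_k$ be the final iterate of that loop. Let $\theta_k^\circ$ minimize $\ell(\theta)+\frac{\alpha_k}2\norm{\theta-\psi_k}^2$, so that
\begin{equation}\label{eq prox}
\nabla\ell(\theta_k^\circ)=\alpha_k(\psi_k-\theta_k^\circ).
\end{equation}
Write $\Delta_t$ for the $t$-th inner iterate minus $\theta_k^\circ$, and $g_t$ for the $t$-th gradient. The update and \eqref{eq prox} give
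\[
t\Delta_t=(t-1)\Delta_{t-1}-\big(g_t-\nabla\ell(\theta_k^\circ)\big)/\alpha_k .
\]
By convexity, $\E\ip{\Delta_{t-1}}{g_t-\nabla\ell(\theta_k^\circ)}\ge0$. Therefore $t^2\E\norm{\Delta_t}^2\le(t-1)^2\E\norm{\Delta_{t-1}}^2+16/\alpha_k^2$, which implies
\begin{equation}\label{eq stage}
\alpha_k\E\norm{\theta_k-\theta_k^\circ}\le4/\sqrt n .
\end{equation}

Comparing $\theta_0^\circ$ with $0$ gives $\frac{\alpha_0}2\norm{\theta_0^\circ}^2\le\ln\na$, so $\norm{\nabla\ell(\theta_0^\circ)}\le\sqrt{2\ln\na/n}$. Now put $D\doteq\nabla\ell(\theta_{k+1}^\circ)-\nabla\ell(\theta_k^\circ)$. From \eqref{eq prox}, $\alpha_{k+1}=2\alpha_k$, and $2\psi_{k+1}=\psi_k+\theta_k$, we get
\[
D=\alpha_k(\theta_k-\theta_k^\circ)-2\alpha_k(\theta_{k+1}^\circ-\theta_k^\circ).
\]
Take the inner product with $D$ and use $\ip D{\theta_{k+1}^\circ-\theta_k^\circ}\ge0$. This shows that $\norm D\le\alpha_k\norm{\theta_k-\theta_k^\circ}$. Sum over $k<m$, apply \eqref{eq stage}, and pass from $\theta_m^\circ$ to $\theta_m$ using $\nabla^2\ell\preceq I$ and $\alpha_m=1$. The result is
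\[
\E\norm{\nabla\ell(\theta_m)}\le\big(\sqrt{2\ln\na}+4m+4\big)/\sqrt n .
\]
Lemma~\ref{lem match} and $\zeta\le n^{-1/2}$ give the claim.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem spanner} and \ref{lem redundant}}\label{pf rank}

Let $\phi_\pi\doteq(1,\E_{d_\pi}[x(S,A)])\in\R^{K+1}$, so that $\norm{\phi_\pi}^2\le2$. Given $f:\fS\to[0,1]$, choose $w_f$ approximating $Pf$ as in \eqref{eq zeta}, and put $\omega_f\doteq((1-\gamma)\ip{p_0}f,\gamma w_f)$. By \eqref{eq flow},
\begin{equation}\label{eq bilinear}
\norm{\omega_f}\le B,\qquad|\ip{d_\pi}f-\phi_\pi^\top\omega_f|\le\zeta\quad\text{for every }\pi .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem spanner}]
Among the finitely many vectors $\phi_\pi$ with $\pi$ deterministic, choose a basis $\phi_{\pi_1},\dots,\phi_{\pi_l}$ of their span that has maximal volume. Here $l\le K+1$. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis. Hence \eqref{eq bilinear} gives, for every $f$,
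\[
\norm f_\star\le\zeta+\sum_{i\le l}|\phi_{\pi_i}^\top\omega_f|\le\sum_{i\le l}\ip{d_{\pi_i}}f+(K+2)\zeta .
\]
The policies $\pi_i$ do not depend on $f$, so taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem redundant}]
Write $\phi_i\doteq\phi_{\pi^i}$ and $Z_j\doteq I/n+\sum_{i<j}\phi_i\phi_i^\top$. If $\norm{\phi_j}_{Z_j^{-1}}\le1$, then
\[
\phi_j^\top\omega_f\le\norm{\omega_f}_{Z_j}\le B/\sqrt n+\sum_{i<j}|\phi_i^\top\omega_f|,
\]
and \eqref{eq redundant} follows from \eqref{eq bilinear} and $\zeta\le n^{-1/2}$. For every other $j$, we have $\det Z_{j+1}\ge2\det Z_j$. Now $\det(nZ_1)\ge1$, while the arithmetic-geometric mean inequality gives
\[
\det(nZ_{M+1})^{1/(K+1)}\le1+\frac{2n(M+1)}{K+1}\le322\,nm\le2^{10m}.
\]
So there are at most $10(K+1)m=M/16$ exceptional indices.
\end{proof}

\subsection{Proof of Theorem \ref{thm explore}}\label{pf explore}
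\begin{proof}
For the analysis, run all $M$ rounds and draw $j_*$ independently. Put $\pi^0\doteq\mu^1$ and
\[
\bar d_j\doteq\frac1j\sum_{i<j}d_{\pi^i},\qquad\tau_j\doteq\TV(d_{\mu^j},\bar d_j).
\]
Then $\tau_1=0$, and $\tau_{j+1}$ exceeds $\tau_j$ by at most the error of the $j$-th call to \textsc{Clone}. Lemma~\ref{lem clone} and \eqref{eq params} give
\begin{equation}\label{eq tau}
\E\tau_j\le12MHBm\sqrt{\na/n}\le L\sqrt{m\na/n}.
\end{equation}
Fix a round $j$, and abbreviate
\[
\sigma\doteq\sigma_{\mu^j},\qquad u\doteq u^j,\qquad b\doteq\min\{1,L\sigma\},\qquad U\doteq\norm b_\star .
\]
Since $\sigma\le b$, it suffices to bound $U$ when $j=j_*$. Steps 1 and 2 are conditional on $\mu^j$.

\emph{Step 1: the probe detects the reachable uncertainty.}
If $u(s)<b(s)/32$, then $\max_a|x(s,a)^\top z^j|<\sigma(s)/32$. By \eqref{eq probe lower}, this event has probability at most $1/32$. Let $\pi$ attain $U$, and note that $\pi$ does not depend on $z^j$. Then
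\[
\E\ip{d_\pi}{b\,\mathbf 1\{u<b/32\}}\le U/32 .
\]
By Markov's inequality, this inner product is at most $U/2$ with probability at least $15/16$. In that case $\ip{d_\pi}u\ge U/64$, and \eqref{eq sandwich} gives
\begin{equation}\label{eq step1}
W_*\ge U/64 .
\end{equation}

\emph{Step 2: the planning error is a fraction of $U$.}
Let $\xi\doteq(1-u)\sigma$. By \eqref{eq probe lower} with $c=1/L$,
\[
\E\,\xi(s)\le\sigma(s)\Pr(u(s)<1)\le\min\{\sigma(s),1/L\}=b(s)/L .
\]
Lemma~\ref{lem spanner} therefore gives $\E\norm\xi_\star\le(K+1)U/L+(K+2)\zeta$. Applying Lemma~\ref{lem plan} conditionally on $z^j$, we get
\[
\E[W_*-W(\pi^j)]\le\Gamma\big((K+1)U/L+(K+4)n^{-1/2}\big).
\]
Since $L=2^{11}(K+1)\Gamma$, Markov's inequality shows that, with probability at least $15/16$,
\begin{equation}\label{eq step2}
W_*-W(\pi^j)\le U/128+L/\sqrt n .
\end{equation}

\emph{Step 3: earlier policies rarely stop.}
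By \eqref{eq probe upper} and \eqref{eq tau},
\[
\E\ip{\bar d_j}u\le\E\ip{d_{\mu^j}}u+\E\tau_j\le5L\sqrt{mK\na/n}.
\]
So, with probability at least $15/16$,
\begin{equation}\label{eq step3}
\ip{\bar d_j}u\le80L\sqrt{mK\na/n}.
\end{equation}

\emph{Step 4: combining the bounds.}
Take $j=j_*$. Lemma~\ref{lem redundant} holds for every realization of the policies, so \eqref{eq redundant} fails for $j_*$ with probability at most $1/16$. Thus \eqref{eq redundant}, \eqref{eq step1}, \eqref{eq step2}, and \eqref{eq step3} hold together with probability at least $3/4$. On this event, \eqref{eq sandwich} gives
\begin{align*}
\frac U{128}&\le W(\pi^j)+\frac L{\sqrt n}\le H\ip{d_{\pi^j}}u+\frac L{\sqrt n}\\
&\le H\Big(M\ip{\bar d_j}u+\frac{M+1+B}{\sqrt n}\Big)+\frac L{\sqrt n}\le82HML\sqrt{mK\na/n}.
\end{align*}
As $128\cdot82<2^{14}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}\label{pf main}
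\begin{proof}
(i) The algorithm keeps one vector for each of $\hat\pi$, the behavior policy, the probe, and the current target or candidate. \textsc{Fit} adds an iterate, a running average, and the last feature vector. \textsc{Clone} adds $\psi$, $\theta$, and $g$. Everything else is a constant number of scalars. Each maximum or softmax over actions is computed in a constant number of passes over $\fA$, with $O(K)$ operations per action. Every episode has at least one step and triggers a constant number of updates.

(ii) Consider one trial at an admissible level. By Lemma~\ref{lem plan} with $u=0$ and $c=1$, and by Markov's inequality, the candidate satisfies
\[
J_*-J(\pi)\le4\Gamma\big(\norm{\sigma_\mu}_\star+2n^{-1/2}\big)
\]
with conditional probability at least $3/4$ given $\mu$. Combining this with Theorem~\ref{thm explore}, with probability at least $1/2$ we have
\begin{align*}
J_*-J(\pi)\le\epsilon_m&\doteq4\Gamma\big(2^{14}HML\sqrt{mK\na}+2\big)n^{-1/2}\\
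&\le C(B^2+K)K^{5/2}H^6\na^{1/2}m^5\,2^{-m/2}.
\end{align*}
The last inequality uses $\Gamma^2\le C(B^2+K)H^5m^3$. The $k_m$ trials are independent, so they all miss this bound with probability at most $2^{-k_m}$.

A score is an average of $k_mn$ independent variables in $[0,1]$, whose mean is the value $J$ of the scored policy. By Hoeffding's inequality and $k_m\ge2$, some score at level $m$ errs by more than $n^{-1/2}$ with probability at most $2(k_m+1)e^{-2k_m}\le2^{-k_m}$. This holds whether or not the level is admissible. All of these failure probabilities sum to at most $\sum_m\delta/(2m^2)<\delta$.

Suppose no failure occurs. At the end of an admissible level $m$, we have $J_*-J(\hat\pi)\le\epsilon_m+2\cdot2^{-m/2}$. During a later level $m'$, the value $J(\hat\pi)$ never falls more than $2\cdot2^{-m'/2}$ below its value at the start of that level. At all times after level $m$, therefore,
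\[
J_*-J(\hat\pi)\le\epsilon_m+2\sum_{m'\ge m}2^{-m'/2}\le\epsilon_m+7\cdot2^{-m/2},
\]
which gives \eqref{eq main}. The number of episodes used at level $m$ is at most
\[
k_mn\big(M(N+m+2)+N\big)+(k_m+1)k_mn\le CKHm^2k_m^22^m .
\]
Summing over the levels up to $m$ changes only the constant.

(iii) If $\zeta=0$, every level is admissible. The failure probabilities are summable, so by the Borel--Cantelli lemma only finitely many failures occur, almost surely. The argument for (ii) then applies to all sufficiently large levels, and $J(\hat\pi)\to J_*$. Since $\hat\pi$ is always one of finitely many deterministic policies, eventually $J(\hat\pi)=J_*$.
\end{proof}

\end{document}
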